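# Non-Smooth Weakly-Convex Coupled Compositional Optimization with Many Blocks Has Complexity $\tilde\Theta(\epsilon^{-7})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-smooth weakly-convex finite-sum coupled compositional optimization (NSWC FCCO) when the number $n$ of blocks is large. Hu, Zhu and Yang find an $\epsilon$-stationary point of the Moreau envelope with $O(n\epsilon^{-6})$ oracle calls. Later work obtains $O(n\epsilon^{-5})$ under further conditions, and the best bound that does not depend on $n$ is $O(\epsilon^{-8})$. We give an algorithm that uses $\tilde O(\epsilon^{-7})$ calls for every $n$, under weaker assumptions than those of Hu, Zhu and Yang. It keeps no per-block estimators. Instead, it optimizes a hierarchy of cheap surrogate objectives and corrects them by online learning. We also prove that every randomized algorithm needs $\Omega(\epsilon^{-7})$ calls when $n\ge\epsilon^{-2}$, even for scalar inner functions. For fixed inner dimension, this determines the complexity for all $n\ge\epsilon^{-2}$ up to logarithmic factors.

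## 1 Introduction

The subject of this paper is the problem
$$
\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i\in\mathcal S}f_i(g_i(w)),\qquad g_i(w)=\mathbb E_{\xi\sim\mathcal D_i}[g_i(w;\xi)]\in\mathbb R^{d_1},\tag{1}
$$
where $\mathcal S$ is a set of $n$ blocks. The functions $f_i$ and $g_i$ are Lipschitz and weakly convex, $f_i$ is non-decreasing, and neither has to be smooth. Hu, Zhu and Yang [1] introduced this class. Their main result, Theorem 4.6, shows that their method SONX reaches an $\epsilon$-stationary point of the Moreau envelope in $O(nB_1^{-1}B_2^{-1/2}\epsilon^{-6})$ iterations, using $B_1$ blocks per iteration and $B_2$ samples per block. The best choice of batch sizes gives $O(n\epsilon^{-6})$ oracle calls.

The factor $n$ comes from tracking every $g_i(w_t)$, and $n$ is often the size of a data set. The known alternative is to estimate $g_i(w_t)$ from scratch for each sampled block [3]. A non-smooth $f_i$ calls for accuracy $\epsilon^2$, so each of the $\epsilon^{-4}$ subgradient steps then costs $\epsilon^{-4}$ samples. This leads to the question: *what is the complexity of NSWC FCCO when there are too many blocks to track?*

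**Contributions.** We answer this question up to logarithms, treating $d_1$ as a constant as in [1].

- We give an algorithm, SOLS, that needs $\tilde O(\epsilon^{-7})$ calls, independently of $n$ and $d$ (Theorem 4.6). It does not require the sample functions $g_i(\cdot;\xi)$ to be Lipschitz. Without that condition the bound in [1, Theorem B.3] is $O(n\epsilon^{-8})$.
- The main tool is Lemma 4.4. It shows that inner estimates far cruder than $\epsilon^2$ can be corrected, on blocks never sampled before, from a short record of the algorithm's earlier mistakes.
- We prove a matching $\Omega(\epsilon^{-7})$ lower bound for $n\ge\epsilon^{-2}$ (Theorem 4.7). Its instances also satisfy the stronger assumptions of [1].

The new bound is smaller than $n\epsilon^{-6}$ when $n\gg\epsilon^{-1}$, and smaller than every earlier bound in Table 1 when $n\gg\epsilon^{-2}$. For $n\ge\epsilon^{-3}$ the gain is a factor $\tilde\Omega(1/\epsilon)$. We claim no improvement over $n\epsilon^{-5}$ when $n\le\epsilon^{-2}$.

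**Table 1.** Oracle calls for problem (1).

| Method | Further conditions | Stationarity | Calls |
|---|---|---|---|
| SONX [1] | Lipschitz samples | envelope of $F$ | $O(n\epsilon^{-6})$ |
| SONEX [2] | smooth $g_i$, mean-Lipschitz samples, rank condition | near stationarity for $F$ | $O(n\epsilon^{-5})$ |
| ALEXR2 [2] | convex $f_i$ | envelope of a smoothed $F$ | $\tilde O(n\epsilon^{-5})$ |
| BSGD [3] | weakly convex sample objectives | envelope of $F$ | $O(\epsilon^{-8})$ |
| **SOLS** | none | envelope of $F$ | $\tilde O(\epsilon^{-7})$ |
| **Lower bound** | $n\ge\epsilon^{-2}$ | envelope of $F$ | $\Omega(\epsilon^{-7})$ |

## 2 Related work

**Smooth FCCO.** SOX [4] and MSVR [5] keep one estimator per block. Extrapolation [6] and multilevel gradient estimators [7] avoid such a table, but their improved rates rely on smoothness of the outer function.

**Non-smooth FCCO.** The closest results are [1], [2] and [3], summarized in Table 1. Wang and Yang [8] give upper and lower bounds for convex FCCO. Ruszczyński and Yang [9] learn the inner expectation within a given parametric family. Our surrogates need no such family.

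**Techniques.** We use several known ideas.

- The stationarity measure and the convexified subproblems follow [10, 11].
- Testing the steps of a cheap model against the true objective is classical in multi-fidelity trust-region methods [12].
- Updating a simulator whenever a test separates it from the truth is the idea behind private multiplicative weights [13] and outcome indistinguishability [14].
- Our online learner is a form of algorithmic chaining [15].
- Our estimators use sums of increments [16] arranged in a binary tree [17], subgradients at random points of a segment [18], and multilevel Monte Carlo [19].
- The lower bound uses a chain of hidden stages, in the tradition of [20, 21].

## 3 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\mathbb B(x,r)$ is a closed ball. A function $\varphi$ is $\rho$-weakly convex if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients $y\in\partial\varphi(w)$ then satisfy
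$$\varphi(v)\ge\varphi(w)+\langle y,v-w\rangle-\tfrac\rho2\|v-w\|^2 .$$
The columns of $\partial g_i(w)\in\mathbb R^{d\times d_1}$ are subgradients of the coordinates of $g_i$. For a distribution $\pi$ we write $\psi(\pi)=\mathbb E_{e\sim\pi}\psi(e)$. The notation $\tilde O$ hides polylogarithmic factors, which never involve $n$ or $d$.

The Moreau envelope is $F_{1/\bar\rho}(x)=\min_v\{F(v)+\frac{\bar\rho}2\|v-x\|^2\}$. We call $x$ *$\epsilon$-stationary* if $\|\nabla F_{1/\bar\rho}(x)\|\le\epsilon$. We use three standard facts.

**Lemma 3.1** ([10]). If $F$ is $\rho$-weakly convex and $\bar\rho>\rho$, the minimizer $\hat x$ above is unique and $\nabla F_{1/\bar\rho}(x)=\bar\rho(x-\hat x)\in\partial F(\hat x)$.

**Lemma 3.2** (robust mean, [22]). Let $X$ be a random vector with $\mathbb E\|X-\mathbb EX\|^2\le V$, and let $\beta\le1/2$. From $O((1+V/\eta^2)\log(1/\beta))$ independent copies one can compute a vector that is within $\eta$ of $\mathbb EX$ with probability at least $1-\beta$.

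**Lemma 3.3** (exponential weights, [23, Theorem 2.2]). Suppose that in each of $T$ rounds the losses of $N$ experts lie in an interval of length $c$. With a step size depending only on $c,T,N$, the total mixed loss of exponential weights exceeds that of the best expert by at most $c\sqrt{(T/2)\ln N}$.

## 4 Algorithms and Convergence

### 4.1 Non-Smooth Weakly-Convex FCCO

**Assumption 4.1.** We have $F(w_0)-\inf F\le\Delta$, and for every block $i$:

- $f_i$ is non-decreasing, $C_f$-Lipschitz and $\rho_f$-weakly convex;
- $g_i$ is $C_g$-Lipschitz and its coordinates are $\rho_g$-weakly convex;
- an oracle call at $(i,w)$ draws a fresh $\xi$ and returns unbiased estimates $g_i(w;\xi)$ and $\partial g_i(w;\xi)$, each with variance at most $\sigma^2$, where $\sigma>0$.

As in [1], the outer functions are known. Fix $M\ge C_g$ with $\mathbb E\|\partial g_i(w;\xi)\|^2\le M^2$. The value $M=\sqrt{d_1}C_g+\sigma$ always works. Let $\rho_F=\sqrt{d_1}\rho_gC_f+\rho_fC_g^2$. The next statement is an inexact version of [1, Proposition 4.2].

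**Proposition 4.2.** For all $a,u\in\mathbb R^{d_1}$, $y\in\partial f_i(u)$ and $v,w\in\mathbb R^d$,
$$
f_i(a+g_i(v))\ge f_i(a+g_i(w))+\langle\partial g_i(w)y,v-w\rangle-\tfrac{\rho_F}2\|v-w\|^2-2C_f\|u-a-g_i(w)\|.
$$
In particular, $f_i(a+g_i(\cdot))$ and $F$ are $\rho_F$-weakly convex.

**Parameters.** Fix any $\bar\rho>\rho_F$. We may assume $\epsilon\le C_fM$, since otherwise every point is $\epsilon$-stationary. Put $r=\epsilon/\bar\rho$, and let $L\ge0$ be the least integer with $\bar\sigma:=2^LMr\ge\sigma$. Set
$$
\alpha=\frac{(\bar\rho-\rho_F)r^2}{22(L+1)},\qquad s=\frac{\alpha}{40C_f\sqrt{d_1}(L+1)^{3/2}},\qquad \theta_\ell=6(L-\ell+1)\alpha\quad(0\le\ell\le L).
$$
Then $2^L=\Theta(1/\epsilon)$ and $\alpha,s=\tilde\Theta(\epsilon^2)$. Also $\alpha\le C_fMr$ and $s\le Mr/2$.

**Increments.** For $U$ uniform on $[0,1]$, the vector
$$\partial g_i(x+U(v-x);\xi)^\top(v-x)\tag{2}$$
has mean $g_i(v)-g_i(x)$ and second moment at most $M^2\|v-x\|^2$. Indeed, $g_i$ is Lipschitz along the segment, and its derivative along the segment equals $\partial g_i^\top(v-x)$ wherever that derivative exists. Let $\hat h_i(x,v)$ be the average of $\lceil M^2r^2/s^2\rceil$ independent copies of (2). For $v\in\mathbb B(x,r)$,
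$$\mathbb E\|\hat h_i(x,v)-(g_i(v)-g_i(x))\|\le s,\qquad\mathbb E\|\hat h_i(x,v)\|^2\le M^2r^2.\tag{3}$$

**Surrogates.** At a center $x$ we would like to minimize the convex function
$$\Phi_x(v)=F(v)-F(x)+\tfrac{\rho_F}2\|v-x\|^2$$
over $\mathbb B(x,r)$. By (3), increments within this ball cost only $\tilde O(\epsilon^{-2})$ calls. The expensive quantity is $g_i(x)$ itself. We replace it by a random guess $Z$, generated after a uniform block $i$ is drawn, and define
$$
\Phi^Z_x(v)=\mathbb E\big[f_i(Z+g_i(v)-g_i(x))-f_i(Z)\big]+\tfrac{\rho_F}2\|v-x\|^2 .
$$
By Proposition 4.2, this surrogate is convex however poor the guess is.

A *record of level $\ell$* is a list $(a_t,v_t,\kappa_t)_{0\le t<\tau}$ with $\tau\le2^\ell$ and
$$\kappa_t\in\{-1,0,1\},\qquad\|v_t-a_t\|\le r,\qquad\|a_t-a_{t-1}\|\le2^{L-\ell}r.\tag{4}$$
The sign $\kappa_t=+1$ will mean that the surrogate at center $a_t$ was too high at $v_t$, and $\kappa_t=-1$ that it was too low. Entries with $\kappa_t=0$ only keep consecutive centers close.

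Algorithm 1 turns a record into a guess for any block. It first estimates $g_i$ crudely along the recorded centers. An online learner then predicts the error of the last estimate from the recorded signs.

> **Algorithm 1: Replay.** The input is a block $i$, a level-$\ell$ record of length $\tau<2^\ell$, and a center $a_\tau=x$ that obeys the spacing in (4). Each robust mean uses fresh samples and has failure probability $s/\bar\sigma$.
>
> 1. Let $u_0$ be a robust mean for $g_i(a_0)$ with accuracy $2^{\ell/2}s$.
> 2. For $t=1,\dots,\tau$, let $2^k$ be the largest power of two dividing $t$. From copies of (2), compute a robust mean for $g_i(a_t)-g_i(a_{t-2^k})$ with accuracy $2^{k/2}s$. Add it to $u_{t-2^k}$ to obtain $u_t$.
> 3. For $t<\tau$, define $\psi_t(e)=\kappa_t\big[f_i(u_t+e+\hat h_i(a_t,v_t))-f_i(u_t+e)\big]$.
> 4. Give $\psi_0,\dots,\psi_{\tau-1}$ to the learner of Lemma 4.3. Draw $e$ from its next distribution $\pi_\tau$ and return $Z=u_\tau+e$.

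The main algorithm keeps one record $\mathcal R_\ell$ for each level. Level $L$ is the cheapest and level $0$ is the most accurate. It uses two subroutines, which are constructed in Lemma 4.5.

- $\mathrm{Propose}(x,\mathcal R_\ell)$ returns $v\in\mathbb B(x,r)$ and a number $A$ with $\Phi_x^Z(v)-\alpha\le A\le\min_{\mathbb B(x,r)}\Phi_x^Z+\alpha$. Here $Z$ is the output of Replay.
- $\mathrm{Check}(x,v)$ returns a number $B$ with $|B-\Phi_x(v)|\le\alpha$.

> **Algorithm 2: Stochastic Optimization with Learned Surrogates (SOLS).** Start with $x=w_0$, $K=0$, $\ell=L$ and empty records. Empty $\mathcal R_j$ whenever it reaches $2^j$ entries. Repeat:
>
> 1. Compute $(v,A)=\mathrm{Propose}(x,\mathcal R_\ell)$ and $B=\mathrm{Check}(x,v)$.
> 2. *Move*, if $B\le-\theta_\ell$. Append $(x,v,+1)$ to every $\mathcal R_j$ with $j>\ell$. Set $x\leftarrow v$, $K\leftarrow K+1$ and $\ell\leftarrow L$. Append $(x,x,0)$ to every $\mathcal R_j$ for which $2^{L-j}$ divides $K$.
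> 3. Otherwise *correct*, if $A\le-\theta_\ell-3\alpha$. Append $(x,v,-1)$ to $\mathcal R_\ell$.
> 4. Otherwise *escalate*. If $\ell=0$, return $x$. If not, set $\ell\leftarrow\ell-1$.

Each move has length at most $r$, and the current center is appended to $\mathcal R_j$ after every $2^{L-j}$ moves. Hence (4) always holds, including for the current center.

### 4.2 Convergence Analysis

We state the lemmas and the theorem here and prove them in the appendices. The errors of the estimates $u_t$ have the following form with high probability. Call $(e_t)_{0\le t<2^\ell}$ a *dyadic path* if
$$e_t=\sum_{k=0}^\ell z_{k,\lfloor t/2^k\rfloor}\qquad\text{with }z_{k,j}\in\mathbb R^{d_1},\ \|z_{k,j}\|\le2^{k/2}s .$$
Such a path can have size $2^{\ell/2}s$. Nevertheless it can be tracked with regret $\tilde O(s)$ per round, even under non-convex losses.

**Lemma 4.3.** There is a deterministic rule that maps $\psi_0,\dots,\psi_{t-1}$ to a finitely supported distribution $\pi_t$ on $\mathbb R^{d_1}$ such that, for all $2C_f$-Lipschitz losses and all dyadic paths,
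$$\sum_{t<2^\ell}\big[\psi_t(\pi_t)-\psi_t(e_t)\big]\le16C_fs\sqrt{d_1}(\ell+1)^{3/2}2^\ell .$$

It follows that a surrogate cannot be wrong too often.

**Lemma 4.4.** Replay at level $\ell$ uses $\tilde O(2^{-\ell}\bar\sigma^2/s^2)$ calls. Moreover, take any level-$\ell$ record of length $2^\ell$, and let $Z_t$ be the output of Replay on its first $t$ entries with center $a_t$. Then
$$\sum_{t<2^\ell}\kappa_t\big[\Phi^{Z_t}_{a_t}(v_t)-\Phi_{a_t}(v_t)\big]\le2^\ell\alpha/2.\tag{5}$$

The left side of (5) is a deterministic function of the record, and the bound holds for every record. It therefore applies to the records that SOLS builds adaptively.

**Lemma 4.5.** Let $m=\lceil(10C_fMr/\alpha)^2\rceil$ and $\delta'\le1/2$. With failure probability at most $\delta'$ each, Propose at level $\ell$ can be implemented with $\tilde O(m2^{-\ell}\bar\sigma^2/s^2)$ calls, and Check with $\tilde O(C_f^2\bar\sigma^2/\alpha^2)$ calls.

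These lemmas combine as follows. There are $\tilde O(\epsilon^{-2})$ moves, so $\mathcal R_\ell$ receives $\tilde O(2^\ell/\epsilon)$ entries with sign zero. By (5), the number of mistakes at level $\ell$ obeys the same bound. Except at the final center, every use of a level $\ell<L$ can be charged to a mistake at level $\ell$ or $\ell+1$. One proposal at level $\ell$ costs $\tilde O(2^{-\ell}\epsilon^{-6})$, so each level costs $\tilde O(\epsilon^{-7})$ in total.

**Theorem 4.6.** Let Assumption 4.1 hold, and let $\bar\rho>\rho_F$ and $\delta\in(0,1)$. Put $\Lambda=1+2^{-L}\Delta/(5\alpha)$ and $\delta'=\delta/(2\lceil2^{L+3}\Lambda\rceil)$. With probability at least $1-\delta$, SOLS returns $x$ with $\|\nabla F_{1/\bar\rho}(x)\|\le\epsilon$ after
$$\tilde O(d_1\epsilon^{-7})$$
oracle calls. The hidden constant depends only on $C_f,M,\sigma,\Delta,\rho_F,\bar\rho$. If $\bar\rho\ge2\rho_F$, the number of calls is $\tilde O(d_1\Delta\sigma\bar\rho^2C_f^4M^3\epsilon^{-7})$ plus a term of order $\tilde O(d_1\epsilon^{-6})$.

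**Remark.** To obtain the criterion of [1], stop the method at its call budget and take $\delta\le\epsilon^2/(C_fM)^2$. Since $\|\nabla F_{1/\bar\rho}\|\le C_fM$ everywhere, this gives $\mathbb E\|\nabla F_{1/\bar\rho}(x)\|^2\le2\epsilon^2$. The records hold $O(1/\epsilon)$ points in total. One run of the learner takes $(1/\epsilon)^{O(d_1)}$ operations, so SOLS runs in polynomial time for fixed $d_1$. Unlike SONX, it has nested loops.

The exponent 7 cannot be reduced.

**Theorem 4.7.** There are absolute constants $C,c>0$ with the following property. Let $\epsilon\le c$, $n\ge\epsilon^{-2}$ and $\bar\rho>C$. For every randomized algorithm that makes at most $c\epsilon^{-7}$ calls, there is an instance of (1) on which its output is not $\epsilon$-stationary with probability at least $3/4$. The instance has $d_1=1$, $d=O(\epsilon^{-3})$, convex $f_i$ and $C$-Lipschitz samples $g_i(\cdot;\xi)$. It satisfies Assumption 4.1 at $w_0=0$ with all constants, including $\rho_F$, at most $C$. The algorithm may choose its blocks and may query earlier samples at new points.

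## 5 Applications

**Conditional stochastic optimization.** SOLS accesses $\mathcal S$ only by drawing independent blocks. Theorem 4.6 therefore holds, with the same proof, for $F(w)=\mathbb E_i f_i(g_i(w))$ under any distribution of $i$. For problems satisfying Assumption 4.1, this improves the $O(\epsilon^{-8})$ rate of [3] to the optimal exponent.

**Group distributionally robust optimization.** Minimizing the average of the worst $\nu$-fraction of $N$ group losses $L_k$ amounts to
$$\min_{w,t}\ t+\frac1{\nu N}\sum_{k=1}^N[L_k(w)-t]_+ .$$
This is (1) with $g_k(w,t)=(L_k(w)-t,\,t)$ and $f_k(u)=[u_1]_+/\nu+u_2$. Suppose the losses are non-negative, Lipschitz and weakly convex, with bounded-variance oracles. For fixed $\nu\in(0,1]$, SOLS needs $\tilde O(\epsilon^{-7})$ samples for any number of groups.

## 6 Conclusions

For fixed inner dimension and $n\ge\epsilon^{-2}$, the oracle complexity of NSWC FCCO is $\tilde\Theta(\epsilon^{-7})$. The result is theoretical, and we have not tested the method empirically. We leave open the optimal dependence on $d_1$ and whether a single-loop method attains the same rate.

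## A Proofs of Theorem 4.6 and Theorem 4.7

### A.1 Proof of Theorem 4.6

Let $N=\lceil2^{L+3}\Lambda\rceil$. Every subroutine call uses fresh randomness. Hence, with probability at least $1-\delta$, no call fails during the first $N$ iterations. We work on this event and consider only those iterations. Step 3 shows that the algorithm stops within them.

**Step 1: every signed entry is a mistake.** Suppose $(x,v,\kappa)$ with $\kappa\ne0$ is appended to $\mathcal R_j$. Let $Z$ be the guess defined by $x$ and by $\mathcal R_j$ just before this entry. We claim that
$$\kappa\big[\Phi_x^Z(v)-\Phi_x(v)\big]>\alpha.\tag{6}$$

In a correction, $\Phi^Z_x(v)\le A+\alpha\le-\theta_j-2\alpha$, while $\Phi_x(v)\ge B-\alpha>-\theta_j-\alpha$. This gives (6) for $\kappa=-1$.

Now consider a move made at a level $\ell<j$. The algorithm left level $j$ by escalating at the same center, and $\mathcal R_j$ has not changed since. The value $A$ at that escalation exceeded $-\theta_j-3\alpha$, so
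$$\min_{\mathbb B(x,r)}\Phi_x^Z>-\theta_j-4\alpha.\tag{7}$$
The move satisfies $\Phi_x(v)\le-\theta_\ell+\alpha\le-\theta_j-5\alpha$. This gives (6) for $\kappa=+1$.

**Step 2: counting mistakes.** Each move has $F(v)-F(x)\le\Phi_x(v)\le-5\alpha$, so $K\le\Delta/(5\alpha)$. Let $W_j$ be the number of signed entries ever appended to $\mathcal R_j$.

By (5) and (6), at most half of the entries of a completed record are signed. So completed records contain no more signed entries than zero entries. At most $2^{j-L}K$ zero entries are appended in total, and the unfinished record has fewer than $2^j$ entries. Therefore
$$W_j\le2^{j-L}K+2^j\le2^j\Lambda .$$

**Step 3: counting iterations.** At level $\ell$ there are at most $W_\ell$ corrections, and at most one other iteration per center.

For $\ell=L$, the other iterations number at most $K+1\le2^L\Lambda$. For $\ell<L$, take a center, other than the last one, at which level $\ell$ is reached. The move from that center happens at a level at most $\ell$, so it adds a signed entry to $\mathcal R_{\ell+1}$. The other iterations therefore number at most $W_{\ell+1}+1$.

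In both cases level $\ell$ has at most $2^{\ell+2}\Lambda$ iterations. The sum over all levels is less than $N$, so the algorithm stops.

**Step 4: the output.** The record $\mathcal R_0$ is empty whenever it is used. Applying (5) to the one-entry record $(x,v,+1)$ gives $\Phi_x(v)\ge\Phi_x^Z(v)-\alpha/2$ for every $v\in\mathbb B(x,r)$. The final escalation gives (7) with $j=0$. Hence
$$\min_{\mathbb B(x,r)}\Phi_x>-\theta_0-\tfrac92\alpha\ge-11(L+1)\alpha=-\tfrac12(\bar\rho-\rho_F)r^2.\tag{8}$$

Suppose $\|\hat x-x\|>r$, and let $v$ be the point of the segment $[x,\hat x]$ at distance $r$ from $x$. The function $F+\frac{\bar\rho}2\|\cdot-x\|^2$ is convex and is minimized at $\hat x$, so $F(v)+\bar\rho r^2/2\le F(x)$. This contradicts (8). By Lemma 3.1, $\|\nabla F_{1/\bar\rho}(x)\|\le\bar\rho r=\epsilon$.

**Step 5: the cost.** By Step 3 and Lemma 4.5, the number of calls is at most
$$
\sum_{\ell=0}^L2^{\ell+2}\Lambda\cdot\tilde O\Big(\frac{m\bar\sigma^2}{2^\ell s^2}+\frac{C_f^2\bar\sigma^2}{\alpha^2}\Big)=\tilde O\Big(\frac{\Lambda m\bar\sigma^2}{s^2}+\frac{2^L\Lambda C_f^2\bar\sigma^2}{\alpha^2}\Big).
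$$
Here $\Lambda=\tilde O(\epsilon^{-1})$, $m=\tilde O(\epsilon^{-2})$ and $\bar\sigma^2/s^2=\tilde O(d_1\epsilon^{-4})$. The first term is $\tilde O(d_1\epsilon^{-7})$ and the second is $\tilde O(\epsilon^{-6})$.

If $\bar\rho\ge2\rho_F$ and $\epsilon$ is small enough that $Mr\le\sigma$, then $\bar\sigma\le2\sigma$ and $\alpha=\tilde\Theta(\epsilon^2/\bar\rho)$. The three factors are then $\tilde O(1+\Delta M/(\sigma\epsilon))$, $\tilde O(C_f^2M^2/\epsilon^2)$ and $\tilde O(d_1C_f^2\sigma^2\bar\rho^2/\epsilon^4)$. Their product gives the stated leading term. ∎

### A.2 Proof of Theorem 4.7

Notation in this subsection is local, and all $O(1)$ constants are absolute. The instance has about $1/\epsilon$ stages. Each stage hides about $\epsilon^{-2}$ signs in coins whose bias is about $\epsilon^2$.

**Construction.** Let $m=\lfloor(3000\epsilon)^{-2}\rfloor$, which is large when $c$ is small. Put $R=m^{-1/2}$, $T=\lfloor\sqrt m\rfloor$ and $\gamma=1/18$. The variable is $w=(z_1,\dots,z_T)$ with $z_t\in\mathbb R^m$.

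Draw $b_1,\dots,b_T$ independently and uniformly from $\{\pm R^2\}^m$, so that $\|b_t\|=R$. Define
$$p_t(z)=\langle z,b_t\rangle/R-\|z\|/2 .$$
This function is concave and $\frac32$-Lipschitz, with $p_t(b_t)=R/2$ and $p_t(z)\le\|z\|/2$. We use the following auxiliary functions.

- $\phi(0)=0$, and $\phi'(u)$ is $mu$ clipped to $[-1,1]$. Put $\Psi(y)=\frac1m\sum_k\phi(y_k)$. Then $\nabla\Psi$ clips each coordinate to $[-R^2,R^2]$, so $\Psi$ is non-negative, $1$-smooth and $R$-Lipschitz.
- $N(0)=0$, and $\nabla N$ is the projection onto $\mathbb B(0,2R)$. Thus $N$ is non-negative, convex and $1$-smooth.
- $H(0)=0$, and $H'$ is continuous, equal to $1$ on $[R/4,1]$, zero outside $[R/8,2]$, and linear on the two remaining intervals.
- $P(z)=\omega(\|z\|)z/\|z\|$, with $P(0)=0$. Here $\omega$ is a fixed smooth, concave, non-decreasing function that is the identity on $[0,1]$ and constant on $[2,\infty)$. The map $P$ and its first two derivatives are $O(1)$. Also $\|P'(z)\|\le1$, and $P'(z)z=c_zP(z)$ for some $c_z\in[0,1]$.
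- $a$ is a fixed smooth function equal to $\pi/2$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

With $a_t=a(p_t(z_t))$, let
$$
\lambda_t(w)=\sin^2a_t\prod_{j<t}\cos^2a_j,\qquad Q(w)=\sum_t\lambda_t(w)\big(P(z_t)-b_t\big),
$$
$$
D(w)=\sum_t\big[\gamma N(z_t)-\Gamma RH(p_t(z_t))\big],\qquad G=\Psi\circ Q+D .
$$
The absolute constant $\Gamma$ is chosen below.

For each $k\le m$ we create three blocks. Two of them have outer function $(\phi(u)+u)/2$ and inner samples
$$\pm\sum_t\lambda_t(w)\big(P(z_t)_k-\xi_t\big),$$
where the coins $\xi_t\in\{\pm1\}$ are independent with means $b_{t,k}$. The third has the identity as its outer function and the noiseless inner function $D$. All outer functions are convex, non-decreasing and $1$-Lipschitz.

These $3m$ blocks sum to $mG$. We repeat each of them $\lfloor n/(3m)\rfloor$ times and fill up with zero blocks. Then $F=c_nG$ with $c_n\in[1/6,1/3]$.

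**Step 1: regularity.** The function $a_t$ varies only where $\|z_t\|\ge1$. So, along any line traversed at unit speed, $\sum_t\dot a_t^2=O(1)$ and $\sum_t|\ddot a_t|=O(1)$.

Consider the unit vector $\Omega=\bigotimes_t(\cos a_t,\sin a_t)$. Let $\Omega_J$ be obtained from it by rotating the factors indexed by $J$ through a right angle. These vectors are orthonormal, and
$$
\dot\Omega=\sum_t\dot a_t\Omega_{\{t\}},\qquad\ddot\Omega=\sum_t\ddot a_t\Omega_{\{t\}}-\sum_t\dot a_t^2\,\Omega+2\sum_{j<t}\dot a_j\dot a_t\Omega_{\{j,t\}} .
$$
Both derivatives therefore have norm $O(1)$. The $\lambda_t$ are squared norms of disjoint groups of coordinates of $\Omega$. By Cauchy–Schwarz,
$$\sum_t\lambda_t\le1,\qquad\sum_t|\dot\lambda_t|\le2\|\dot\Omega\|,\qquad\sum_t|\ddot\lambda_t|\le2\|\dot\Omega\|^2+2\|\ddot\Omega\| .$$

It follows that $Q$ and all noisy samples are $O(1)$, together with their first two derivatives. This also bounds the variances. In particular, $\Psi\circ Q$ is $O(1)$-smooth and $C_1R$-Lipschitz for an absolute constant $C_1$. Set $\Gamma=2(C_1+2)$.

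The function $D$ is separable in the $z_t$, with Lipschitz constant $O(R\sqrt T)=O(1)$. It is $O(1)$-smooth, because $|H''|\le8/R$ and $\|z\|\ge R/4$ wherever $H'(p_t(z))\ne0$. Finally, $G(0)\le R^2$ and $G\ge-2\Gamma RT\ge-2\Gamma$. So all the stated conditions hold, and $F$ is $C$-smooth, for an absolute constant $C$.

**Step 2: if $p_T(z_T)\le0$, then $\|\nabla G(w)\|\ge\gamma R/12$.** Suppose first that $p_j(z_j)\in[R/4,1]$ for some $j$. Differentiate in $z_j$ along the unit vector $b_j/R$. The derivative of $p_j$ is at least $1/2$, so that of $G$ is at most $C_1R+2\gamma R-\Gamma R/2\le-R$.

Otherwise, let $t$ be the first index with $p_t(z_t)<R/4$. All earlier indices have $p_j(z_j)>1$. Near $w$ we thus have $\lambda_t=1$, and the other weights vanish. Dropping the index $t$, the part of $G$ that depends on $z=z_t$ is
$$\Psi(P(z)-b)+\gamma N(z)-\Gamma RH(p(z)).$$

Since $p(b)-p(z)>R/4$, we have $\varrho:=\|z-b\|\ge R/6$. Differentiate along $u=(z-b)/\varrho$. By concavity, $p$ decreases in this direction, so the last term has a non-negative derivative. For the first two terms there are two cases.

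*Case $\|z\|\le1$.* Here $P(z)=z$ and $P'(z)=I$. The inequality $\min\{y^2,R^2|y|\}\ge\gamma R^2|y|-\gamma^2R^4/4$, summed over the coordinates of $\varrho u$, gives
$$\langle\nabla\Psi(\varrho u),u\rangle\ge\gamma R^2\|u\|_1-\frac{\gamma^2R^2}{4\varrho}\ge\gamma R^2\|u\|_1-\tfrac32\gamma^2R .$$
Convexity of $N$ gives
$$\langle\nabla N(z),u\rangle\ge\langle\nabla N(b+\tfrac R6u),u\rangle=\langle b,u\rangle+\tfrac R6\ge\tfrac R6-R^2\|u\|_1 .$$
The derivative of $G$ is therefore at least $\gamma R/6-\frac32\gamma^2R=\gamma R/12$.

*Case $\|z\|>1$.* Let $y=\nabla\Psi(P(z)-b)$. Then $\|y\|\le R$ and $\langle y,P(z)-b\rangle\ge0$, so $\langle y,P(z)\rangle\ge-R^2$. Hence $\langle y,P'(z)(z-b)\rangle\ge-2R^2$. Also $\varrho\ge1/2$ and $\langle\nabla N(z),u\rangle\ge R$. The derivative of $G$ is at least $\gamma R-4R^2$, which exceeds $\gamma R/12$ for large $m$.

**Step 3: the last stage is not reached.** Let $N_0=\lfloor m^3/16\rfloor$, so that $TN_0=\Omega(\epsilon^{-7})$. We may assume that the algorithm makes exactly $TN_0$ calls. Split them into $T$ consecutive phases of length $N_0$.

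Define an auxiliary run with the same randomness. In its phase $t$, the oracle replaces every $p_j$ with $j\ge t$ by the constant $0$. This oracle uses only $b_1,\dots,b_{t-1}$ and the coins $\xi_1,\dots,\xi_t$. Its values and gradients agree with the true ones at every point where $p_j(z_j)\le0$ for all $j\ge t$.

Let $\mathcal E_t$ be the event that some query in phases $1,\dots,t$ of the auxiliary run has $p_t(z_t)>0$. For $t=T$ we count the output as a query. If no $\mathcal E_t$ occurs, the two runs coincide and the output has $p_T(z_T)\le0$.

Up to the end of phase $t$, the auxiliary run depends on $b_t$ only through at most $N_0$ coins $\xi_t$, which we generate when they are first read. Let $\mathbb P_0$ be the law under which these coins are fair. The likelihood ratio $Y$ is a product of at most $N_0$ factors $1+b_{t,k}\xi_t$. Under $\mathbb P_0$, each factor has conditional second moment $1+m^{-2}$. Hence
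$$\mathbb E_0Y^2\le(1+m^{-2})^{N_0}\le e^{m/16}.$$

Under $\mathbb P_0$ the queries are independent of $b_t$. For fixed $z$, Hoeffding's inequality gives $\mathbb P(p_t(z)>0)\le e^{-m/8}$. By Cauchy–Schwarz and a union bound,
$$\mathbb P(\mathcal E_t)\le\big(e^{m/16}(TN_0+1)e^{-m/8}\big)^{1/2}.$$
For large $m$ these probabilities sum to at most $1/4$. So for some fixed $b_1,\dots,b_T$, the output has $p_T(z_T)\le0$ with probability at least $3/4$.

**Step 4: conclusion.** Since $F$ is $C$-smooth and $\bar\rho>C$, Lemma 3.1 gives
$$\|\nabla F(w)\|\le\|\nabla F(\hat w)\|+C\|w-\hat w\|\le2\|\nabla F_{1/\bar\rho}(w)\| .$$
By Steps 2 and 3, with probability at least $3/4$ the output satisfies $\|\nabla F_{1/\bar\rho}(w)\|\ge c_n\gamma R/24\ge R/2592>\epsilon$. ∎

## B Proofs of Lemmas and Propositions

### B.1 Proof of Proposition 4.2

Let $h=g_i(v)-g_i(w)$ and $\eta=\|u-a-g_i(w)\|$. Lipschitz continuity and weak convexity of $f_i$ give
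$$f_i(a+g_i(v))\ge f_i(u+h)-C_f\eta\ge f_i(u)+\langle y,h\rangle-\tfrac12\rho_fC_g^2\|v-w\|^2-C_f\eta .$$
Since $f_i$ is non-decreasing and Lipschitz, $y\ge0$ and $\|y\|_1\le\sqrt{d_1}C_f$. Weak convexity of the coordinates of $g_i$ then gives
$$\langle y,h\rangle\ge\langle\partial g_i(w)y,v-w\rangle-\tfrac12\sqrt{d_1}C_f\rho_g\|v-w\|^2 .$$
Finally, $f_i(u)\ge f_i(a+g_i(w))-C_f\eta$. Weak convexity follows by taking $u=a+g_i(w)$. ∎

### B.2 Proof of Lemma 4.3

Let $\mathcal N_k$ be the set of points of the lattice $(s/\sqrt{d_1})\mathbb Z^{d_1}$ with norm at most $2^{k/2}s$. The lattice cubes centered at these points lie in a ball of radius $(2^{k/2}+\frac12)s$. The unit ball has volume at most $(2\pi e/d_1)^{d_1/2}$. Hence $|\mathcal N_k|\le(7\cdot2^{k/2})^{d_1}$, and $\ln|\mathcal N_k|\le2d_1(k+1)$.

We define recursively a learner $\mathcal A_k(b)$ with horizon $2^k$ and base point $b$. It has one expert for each $z\in\mathcal N_k$.

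- If $k=0$, expert $z$ plays the point $b+z$.
- If $k\ge1$, expert $z$ runs $\mathcal A_{k-1}(b+z)$ on the first half of the rounds, and a fresh copy of it on the second half.

The learner $\mathcal A_k(b)$ mixes the distributions of its experts by exponential weights. Our rule is $\mathcal A_\ell(0)$.

Every point played by $\mathcal A_k(b)$ is within $\sum_{j\le k}2^{j/2}s\le3.5\cdot2^{k/2}s$ of $b$. In each round, the losses of its experts therefore lie in an interval of length $14C_f2^{k/2}s$. By Lemma 3.3, its regret to each expert is at most $14C_fs2^k\sqrt{d_1(k+1)}$.

Let $\mathrm{Reg}_k$ be the worst regret of $\mathcal A_k(b)$ to paths $b+\sum_{j\le k}z_{j,\lfloor t/2^j\rfloor}$ with all $z_{j,\cdot}\in\mathcal N_j$. Comparing with the expert $z_{k,0}$ gives
$$\mathrm{Reg}_k\le14C_fs2^k\sqrt{d_1(k+1)}+2\,\mathrm{Reg}_{k-1},\qquad\mathrm{Reg}_{-1}=0 .$$
Thus $\mathrm{Reg}_\ell\le14C_fs\sqrt{d_1}(\ell+1)^{3/2}2^\ell$.

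For a general dyadic path, round each coordinate of each $z_{k,j}$ toward zero to the lattice. The rounded vector lies in $\mathcal N_k$ and is within $s$ of $z_{k,j}$. Rounding changes the total loss of the path by at most $2C_fs(\ell+1)2^\ell$, which proves the bound.

Copies of $\mathcal A_k(b)$ with the same base point and time interval are identical, and all base points are lattice points of norm at most $3.5\cdot2^{\ell/2}s$. Sharing these copies, the rule needs $2^{O(d_1(\ell+1))}$ operations and loss evaluations. ∎

### B.3 Proof of Lemma 4.4

**Cost.** For $u_0$, we apply Lemma 3.2 with $V/\eta^2=2^{-\ell}\bar\sigma^2/s^2$.

For an increment spanning $2^k$ entries, (2) and (4) give the variance bound $V=(M2^{k+L-\ell}r)^2=4^{k-\ell}\bar\sigma^2$. So $V/\eta^2=2^{k-2\ell}\bar\sigma^2/s^2$. For each $k<\ell$ there are at most $2^{\ell-k}$ such increments.

All these ratios are at least $M^2r^2/s^2\ge1$, and their sum is at most $(\ell+1)2^{-\ell}\bar\sigma^2/s^2$. Step 3 of Replay uses at most $2^\ell\lceil M^2r^2/s^2\rceil\le2\cdot2^{-\ell}\bar\sigma^2/s^2$ further calls. This proves the cost bound.

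**Inequality (5).** Fix the record and put $q=2^\ell$. Draw a uniform block $i$, and compute $u_t$, $\psi_t$ and $\pi_t$ for all $t<q$ as in Replay. The pair $(u_t,\pi_t)$ uses only the first $t$ entries and $a_t$. So, for $e\sim\pi_t$, the pair $(i,u_t+e)$ has the law of $(i,Z_t)$.

Let $e_t=g_i(a_t)-u_t$ and $h_t=g_i(v_t)-g_i(a_t)$. Let $\bar\psi_t$ be $\psi_t$ with $h_t$ in place of its estimate $\hat h_t=\hat h_i(a_t,v_t)$. Then
$$\bar\psi_t(e_t)=\kappa_t\big[f_i(g_i(v_t))-f_i(g_i(a_t))\big].$$
The quadratic terms in $\Phi^{Z_t}_{a_t}$ and $\Phi_{a_t}$ cancel. Hence the left side of (5) equals $\mathbb EX$, where
$$X=\sum_{t<q}\big[\bar\psi_t(\pi_t)-\bar\psi_t(e_t)\big].$$

Let $\zeta_t$ be the true value minus the robust mean computed at index $t$. Let $2^{k(t)}$ be the largest power of two dividing $t$, and put $k(0)=\ell$. Unrolling step 2 of Replay shows that $e_t$ is the sum of $\zeta_{t'}$ over those $t'$ with $t'\le t<t'+2^{k(t')}$. These ranges are distinct dyadic intervals.

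If all $q$ robust means succeed, then $\|\zeta_{t'}\|\le2^{k(t')/2}s$ for all $t'$, so $(e_t)$ is a dyadic path. Each $\psi_t$ is $2C_f$-Lipschitz, and $|\psi_t-\bar\psi_t|\le C_f\|\hat h_t-h_t\|$ everywhere. Lemma 4.3 holds for every sequence of losses, so on this event
$$X\le16C_fs\sqrt{d_1}(\ell+1)^{3/2}q+2C_f\sum_{t<q}\|\hat h_t-h_t\| .$$

The complementary event has probability at most $qs/\bar\sigma\le s/(Mr)$. On it we use $X\le2qC_fMr$, which holds because $|\bar\psi_t|\le C_fMr$. Taking expectations and using (3),
$$\mathbb EX\le qC_fs\big(16\sqrt{d_1}(L+1)^{3/2}+2+2\big)\le q\alpha/2 .\qquad∎$$

### B.4 Proof of Lemma 4.5

**Propose.** At a point $w\in\mathbb B(x,r)$, draw a fresh block $i$, a guess $Z$ from Replay, and an estimate $\hat h_i(x,w)$. Choose $y\in\partial f_i(Z+\hat h_i(x,w))$. With one more independent call, form
$$G=\partial g_i(w;\xi)y+\rho_F(w-x).$$
Since $\rho_Fr\le\epsilon\le C_fM$, we have $\mathbb E\|G\|^2\le(2C_fM)^2$.

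Apply Proposition 4.2 with $a=Z-g_i(x)$ and $u=Z+\hat h_i(x,w)$. Taking expectations and using (3) gives, for every $v$,
$$\Phi_x^Z(v)\ge\Phi_x^Z(w)+\langle\mathbb EG,v-w\rangle-2C_fs.\tag{9}$$

Run $m$ steps of projected stochastic subgradient descent on $\mathbb B(x,r)$, starting at $x$, with step size $r/(2C_fM\sqrt m)$. Let $w_j$ be the iterates and $G_j$ the directions. For $v\in\mathbb B(x,r)$, telescoping $\|w_j-v\|^2$ gives
$$\frac1m\sum_j\mathbb E\langle G_j,w_j-v\rangle\le\frac{2C_fMr}{\sqrt m}\le\frac\alpha5 .$$
By (9) and convexity, the average iterate has expected suboptimality at most $\alpha/5+2C_fs\le\alpha/4$. By Markov's inequality, it is $\alpha/2$-optimal with probability at least $1/2$. Among $\lceil\log_2(2/\delta')\rceil$ independent runs, some candidate is therefore $\alpha/2$-optimal with probability at least $1-\delta'/2$.

For each candidate $v$, the variable
$$f_i(Z+\hat h_i(x,v))-f_i(Z)+\tfrac{\rho_F}2\|v-x\|^2$$
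estimates $\Phi^Z_x(v)$ with bias at most $C_fs\le\alpha/4$ and variance at most $(C_fMr)^2$, by (3). By Lemma 3.2, $\tilde O(m)$ fresh copies estimate the values of all candidates to within $\alpha/2$, with probability at least $1-\delta'/2$.

Return the candidate $v$ with the smallest estimate $A$. Then $\Phi_x^Z(v)-\alpha/2\le A\le\min_{\mathbb B(x,r)}\Phi_x^Z+\alpha$. The procedure uses $\tilde O(m)$ replays and increment estimates, each costing $\tilde O(2^{-\ell}\bar\sigma^2/s^2)$ calls.

**Check.** For a uniform block $i$, let $X_k=f_i(\bar g_k(v))-f_i(\bar g_k(x))$, where each $\bar g_k$ averages $2^k$ fresh values of $g_i$. In $L^2$, the variable $X_k$ is within $2C_f\bar\sigma2^{-k/2}$ of $f_i(g_i(v))-f_i(g_i(x))$. The latter is bounded in absolute value by $C_fMr\le C_f\bar\sigma$.

Put $Y_0=X_0$ and $Y_k=X_k-X_{k-1}$, using the same block in both terms. Then $\mathbb EY_k^2\le25C_f^2\bar\sigma^22^{-k}$.

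Let $J=\lceil\log_2(16C_f^2\bar\sigma^2/\alpha^2)\rceil$. For each $k\le J$, average $2^{J-k}$ independent copies of $Y_k$, and add these averages. The sum has mean $\mathbb EX_J$, which is within $\alpha/2$ of $F(v)-F(x)$. Its variance is at most $2(J+1)\alpha^2$, and it costs $O((J+1)2^J)$ calls.

Apply Lemma 3.2 to this sum with accuracy $\alpha/2$, and add $\frac{\rho_F}2\|v-x\|^2$. With probability at least $1-\delta'$, the result $B$ satisfies $|B-\Phi_x(v)|\le\alpha$. The total cost is $\tilde O(C_f^2\bar\sigma^2/\alpha^2)$ calls. ∎
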